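# Sample Size in the Factor Zoo: The First Principal Component Limits OWL, the Second Limits Every Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many periods $T$ are needed to estimate $S$-sparse risk prices among $K$ factors when their covariances with $N$ test assets must also be estimated. Put $d=S\log K$. We assume i.i.d. Gaussian data, normalized variances, bounded risk prices, large $K\ge S^3$ and $N\gtrsim d$. We show that the restricted eigenvalue $\phi^2$ of the covariance design is at most of order $1/d$. Let $\theta_1\ge\theta_2\ge1/d$ bound the two largest eigenvalues of $\mathrm{Var}(R)/N$. For $\phi^2\lesssim1/d$, the minimax squared error is of order
$$\min\Big\{1,\ \frac1{T\phi^2}+\frac{\theta_2d}{(T\phi^2)^2}\Big\}.$$
A suitably tuned Ordered-Weighted-LASSO (OWL) attains this rate when $T\gtrsim\theta_1d/\phi^2$. For $1/\phi^2\lesssim T\lesssim\theta_1d/\phi^2$, there is an economy in which OWL misses the risk prices by a constant, for all nonzero weights and all weighting matrices.

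JEL classification: C13 C55 G12

Keywords: Factor Zoo, Stochastic Discount Factor, OWL, Restricted Eigenvalue, Minimax Rate, Weak Identification

## 1 Introduction

In *Dissecting the Factor Zoo*, Sun estimates risk prices by regressing average returns on the covariances between returns and factors, with an OWL penalty. Theorem 2.2 of that paper gives a squared error of order $S\log K/N$. It takes the covariance matrix as given, treats pricing errors as independent across assets, and imposes a restricted eigenvalue condition. In the application, however, both sides of the regression are estimated from 456 months of returns on 1927 overlapping portfolios. Such portfolios share common components, and so do their estimation errors.

This paper asks how far that rate can be improved, by OWL or by any other method, once the sampling of the covariances is part of the model. We answer up to constants, for i.i.d. Gaussian data and in the worst case over the economies described in Section 2.1. Write $d=S\log K$, with $K\ge S^3$ large and $N\gtrsim d$.

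First, a large zoo cannot be well conditioned. With variances normalized, the restricted eigenvalue of a covariance design is at most of order $1/d$, whatever the test assets.

Second, OWL is limited by the *first* principal component of the test assets. Above a threshold proportional to that component's variance, OWL is minimax optimal. Below it, OWL is inconsistent. Neither the grouping parameter, nor the weighting matrix, nor any other symmetric convex penalty lowers the threshold by more than a constant factor.

Third, the best possible rate depends on the *second* principal component and not on the first. In the best conditioned zoo with one dominant component, a two stage exhaustive search needs order $d$ periods, whereas OWL needs order $d^2$. With two dominant components, every estimator needs order $d^{3/2}$ periods, and the same procedure attains this order.

### Related literature

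Feng et al. (2020) analyse LASSO in the same regression with estimated covariances. Kan and Zhang (1999) and Kleibergen (2009) study useless and weak factors, and Giglio et al. (2021) relate factor strength to the choice of test assets.

The closest minimax theory is that of Belloni et al. (2017) for sparse regression with errors in variables. Their errors are independent across rows, and their rate has the familiar form $S\log K/N$. Rudelson and Zhou (2017) give upper bounds with dependent measurement errors. Gautier et al. (2018) give upper bounds and confidence sets for sparse instrumental variable regression. Zhang et al. (2017) and Bellec (2018) prove lower bounds for penalized estimators with a known design. We are not aware of published work that identifies the separate roles of the two leading eigenvalues. Our second-order term resembles the many weak instruments term of Chao and Swanson (2005), with $\theta_2S\log K$ in place of the number of instruments.

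Several devices in the proofs are borrowed. The sparse mixture calculation follows Ingster et al. (2010). Multiplying two undetectable perturbations to obtain a lower bound is an idea used by Cai and Guo (2017). Gaussian matrices with a planted sparse null vector appear in Ding et al. (2020). The mechanism behind the failure of OWL is related to the quotient property of Wojtaszczyk (2010).

## 2 Methodology

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $c$ is a positive absolute constant that may change between appearances, and numbered constants $c_0,c_1,\dots$ are fixed absolute constants.

### 2.1 Risk prices from estimated covariances

An *economy* is a Gaussian law for excess returns $R\in\mathbb R^N$ and factors $f\in\mathbb R^K$ that satisfies the pricing equation
$$\mu=Cb^0,\qquad \mu=E(R),\quad C=\mathrm{Cov}(R,f).$$
The mean of $f$ is unrestricted. We observe $T$ independent draws, with sample moments $\hat\mu$ and $\hat C$ (divisor $T-1$). The OWL estimator is
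$$\hat b\in\arg\min_b\ \frac1{2N}\|\hat\mu-\hat Cb\|^2+\Omega_\omega(b),\qquad \Omega_\omega(b)=\sum_i\omega_i|b|_{[i]},\tag{1}$$
where $\omega_1\ge\dots\ge\omega_K\ge0$ and $|b|_{[1]}\ge\dots\ge|b|_{[K]}$.

Let $M=\mathrm{Var}(R)/N$, and let $\mathcal V=\{v:\|v\|_1\le4\sqrt S\|v\|\}$. This cone contains every $16S$-sparse vector.

**Assumption 1 (Test assets):** $\operatorname{tr}M\le1$, and the two largest eigenvalues of $M$ are at most $\theta_1$ and $\theta_2$.

**Assumption 2 (Sparsity):** $b^0$ has at most $S$ nonzero entries, and $\|b^0\|\le1$.

**Assumption 3 (Restricted eigenvalues):** For all $v\in\mathcal V$, $\ \|Cv\|^2/N\ge\phi^2\|v\|^2$ and $\mathrm{Var}(f'v)\le\|v\|^2$.

The last inequality fixes the scale of the factors. They may be correlated, and correlation is then reflected in $\phi$. Let $\mathcal P$ be the class of economies satisfying Assumptions 1–3.

**Assumption 4 (Range):** $S\ge2$, $\ K\ge\max(S^3,K_0)$, $\ N\ge c_1d$, $\ T\ge6$, $\ \phi^2\le c_0/d$, and $1/d\le\theta_2\le\theta_1\le1$. Here $K_0,c_1$ are large and $c_0\le1$ is small; all three are absolute.

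### 2.2 How well conditioned can a zoo be?

The first result needs neither Gaussianity nor Assumptions 1–4.

**Theorem 2.1 (Ceiling on the restricted eigenvalue).** *Let $K\ge8S$, and let $(R,f)$ have any law with $\operatorname{tr}\mathrm{Var}(R)\le N$ and $\mathrm{Var}(f_j)\le1$ for all $j$. Then some $2S$-sparse unit vector $v$ satisfies*
$$\frac{\|Cv\|^2}{N}\le\frac{c}{S\log(K/S)}.$$

*Proof:* see appendix A.1.

Theorem 2.1 applies to the empirical distribution too, and hence to the sample design in Sun's Assumption 4. Rescaling the columns of $C$ only moves the problem: if the rescaled design has sparse eigenvalue $\bar\phi^2$, the same bound holds for $\bar\phi^2\min_j\|C_j\|^2/N$.

In the range of Assumption 4, Lemma 2 below shows that the order $1/d$ is attained. The restriction $\phi^2\le c_0/d$ therefore omits only a constant factor.

### 2.3 Statistical properties of OWL

**Theorem 2.2 (Rate and breakdown of OWL).** *Let Assumption 4 be satisfied.*

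*(a) For each $\alpha\in(0,1)$ there is $\kappa=\kappa(\alpha)$ with the following property. Suppose that $T\phi^2\ge\kappa\theta_1d$ and that all weights lie in $[\lambda,2\lambda]$, where $\lambda=\phi/\sqrt{ST}$. Then in every economy of $\mathcal P$, with probability at least $1-\alpha$, the estimator (1) satisfies*
$$\|\hat b-b^0\|^2\le\frac{\kappa}{T\phi^2}.$$

*(b) There are absolute constants $c_2,c_3,\delta>0$ such that, if $c_2\le T\phi^2\le c_3\theta_1d$, then in some economy of $\mathcal P$ the following holds with probability at least $0.9$. For every function $L:\mathbb R^N\to\mathbb R$, and every convex $\Omega:\mathbb R^K\to\mathbb R$ that is invariant under permutations and sign changes and is minimized only at zero, every minimizer $\hat b$ of*
$$L(\hat\mu-\hat Cb)+\Omega(b)$$
*satisfies $\|\hat b-b^0\|>\delta$.*

*Proof:* see appendix A.3.

Part (a) includes Sun's linearly decreasing weights. Part (b) holds for all $L$ and $\Omega$ at once, so both may be chosen after seeing the data, or even $b^0$. It covers OWL with any nonzero weights, LASSO and Elastic Net, each with any weighting matrix. It does not cover asymmetric penalties such as the adaptive LASSO, or a later refitting step.

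The failure comes from the unpriced factors. Sampling noise gives each of them a small covariance with the dominant component of returns. Many of them together can reproduce the sample moments of the priced factors at a smaller penalty.

### 2.4 A lower bound for all estimators

Define
$$\psi=\frac1{T\phi^2}+\frac{\theta_2d}{(T\phi^2)^2}.$$

**Theorem 2.3 (Minimax lower bound).** *Let Assumption 4 be satisfied. For every estimator $\check b$ based on the $T$ observations, there is an economy in $\mathcal P$ in which*
$$\mathbf P\big(\|\check b-b^0\|^2\ge c\min\{1,\psi\}\big)\ge0.4 .$$

*Proof:* see appendix A.4.

The bound does not contain $N$, so adding test assets cannot replace time in the worst case. The second term arises because a sparse combination of factors can carry undetectable exposures to two components of returns. One exposure is confounded with the risk price of another factor. The other keeps Assumption 3 intact.

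The least favourable test assets in Theorems 2.2(b) and 2.3 are $N$ portfolios of $O(d)$ primitive returns. Both bounds also apply to traded factors, provided the estimator uses them only after demeaning, as Sun's does. The reason is that the law of the demeaned factors does not depend on $E(f)$.

### 2.5 Two stage estimation procedure

Divide the sample into three blocks of $\lfloor T/3\rfloor$ periods. Let $q$ be a leading unit eigenvector of the sample covariance of returns in block 1, and put $Q=I-qq'$.

In the first stage we discard the leading component. Using the moments of block 2, form
$$\mathcal K=\Big\{b:\ b\text{ is $S$-sparse},\ \|b\|\le1,\ \|Q(\hat\mu-\hat Cb)\|\le\kappa_0\sqrt{N/T}\Big\}.$$
Choose $b_{(1)},b_{(2)}\in\mathcal K$ at maximal distance from each other.

In the second stage we use only the leading component. Using the moments of block 3, let $\tilde b$ minimize $|q'(\hat\mu-\hat Cb)|$ over the segment
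$$\{b_{(1)}+\zeta(b_{(2)}-b_{(1)}):|\zeta|\le2\}.$$
If $\mathcal K$ is empty, set $\tilde b=0$.

**Theorem 2.4 (Matching upper bound).** *Let Assumption 4 be satisfied. For each $\alpha\in(0,1)$ there are $\kappa_0$ and $\kappa$, depending only on $\alpha$, such that in every economy of $\mathcal P$,*
$$\mathbf P\big(\|\tilde b-b^0\|^2\le\kappa\min\{1,\psi\}\big)\ge1-\alpha .$$

*Proof:* see appendix A.5.

The procedure uses $S$ but not $\phi$, $\theta_1$ or $\theta_2$. It works because Assumption 3 forces $\mathcal K$ to lie near a line, and one fresh moment condition locates $b^0$ on that line.

## 3 How many periods are needed?

The theorems give the following for the best conditioned zoo.

**Corollary 3.1.** *Consider a sequence of problems satisfying Assumption 4 with $\phi^2=c_0/d$. An estimator that is consistent uniformly over $\mathcal P$ exists if and only if $T/(d+\theta_2^{1/2}d^{3/2})\to\infty$. With nonzero weights chosen by any rule, OWL can be uniformly consistent only if $\liminf T/(\theta_1d^2)>0$. With the weights of Theorem 2.2(a), it is uniformly consistent if $T/(\theta_1d^2)\to\infty$.*

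*Proof.* The first claim follows from Theorems 2.3 and 2.4, letting $\alpha\to0$ slowly. Theorem 2.3 forces $T\phi^2\to\infty$, so Theorem 2.2(b) gives the second. Theorem 2.2(a) gives the third. ∎

| Dominant components | $(\theta_1,\theta_2)$ | Threshold for the best estimator | Threshold for OWL |
|---|---|---|---|
| none | $(1/d,\,1/d)$ | $d$ | $d$ |
| one | $(1,\,1/d)$ | $d$ | $d^2$ |
| two | $(1,\,1)$ | $d^{3/2}$ | $d^2$ |

## 4 Conclusion

Over the class $\mathcal P$, the rate of OWL cannot be improved once $T\gtrsim\theta_1d/\phi^2$. Below that threshold no tuning makes OWL consistent. Other estimators remain consistent as long as $T\phi^2$ dominates $1+\sqrt{\theta_2d}$, and no further. The improvement we exhibit uses exhaustive search, and we make no claim that it can be obtained in polynomial time. We also leave open the range $K<S^3$ and serially dependent data.

## References

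Bellec, P. C. (2018): "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230.

Belloni, A., M. Rosenbaum, and A. B. Tsybakov (2017): "Linear and conic programming estimators in high dimensional errors-in-variables models," *Journal of the Royal Statistical Society B*, 79.

Cai, T. T. and Z. Guo (2017): "Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity," *Annals of Statistics*, 45.

Chao, J. C. and N. R. Swanson (2005): "Consistent estimation with a large number of weak instruments," *Econometrica*, 73.

Ding, Y., D. Kunisky, A. S. Wein, and A. S. Bandeira (2020): "The average-case time complexity of certifying the restricted isometry property," arXiv:2005.11270.

Feng, G., S. Giglio, and D. Xiu (2020): "Taming the factor zoo: A test of new factors," *Journal of Finance*, 75.

Foucart, S. and H. Rauhut (2013): *A Mathematical Introduction to Compressive Sensing*, Birkhäuser.

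Gautier, E., C. Rose, and A. B. Tsybakov (2018): "High-dimensional instrumental variables regression and confidence sets," arXiv:1105.2454.

Giglio, S., D. Xiu, and D. Zhang (2021): "Test assets and weak factors," NBER Working Paper 29002.

Hoeffding, W. (1963): "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58.

Ingster, Y. I., A. B. Tsybakov, and N. Verzelen (2010): "Detection boundary in sparse regression," *Electronic Journal of Statistics*, 4.

Kan, R. and C. Zhang (1999): "Two-pass tests of asset pricing models with useless factors," *Journal of Finance*, 54.

Kleibergen, F. (2009): "Tests of risk premia in linear factor models," *Journal of Econometrics*, 149.

Rudelson, M. and S. Zhou (2017): "Errors-in-variables models with dependent measurements," *Electronic Journal of Statistics*, 11.

Sun, C.: "Dissecting the factor zoo: A correlation-robust approach," working paper, Queen Mary University of London.

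Vershynin, R. (2018): *High-Dimensional Probability*, Cambridge University Press.

Wojtaszczyk, P. (2010): "Stability and instance optimality for Gaussian measurements in compressed sensing," *Foundations of Computational Mathematics*, 10.

Zhang, Y., M. J. Wainwright, and M. I. Jordan (2017): "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electronic Journal of Statistics*, 11.

# Appendix

## A Proof of theorems

We use five facts from Vershynin (2018, Chapters 7–9). Here $g$ is a standard Gaussian vector, $\mathbf G$ is a standard Gaussian matrix with $n$ rows, $\gamma(\mathcal X)=E\sup_{x\in\mathcal X}|g'x|$, and $\mathrm{rad}(\mathcal X)=\sup_{x\in\mathcal X}\|x\|$.

- **Sudakov.** If $z_1,\dots,z_\ell$ are pairwise at distance at least $\varrho$, then $E\max_ig'z_i\ge c\varrho\sqrt{\log\ell}$.
- **Sudakov–Fernique.** Of two centred Gaussian processes, one with smaller increment variances has a smaller expected supremum.
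- **Chevet.** $E\sup_{a\in\mathcal A,x\in\mathcal X}a'\mathbf Gx\le c\,[\mathrm{rad}(\mathcal A)\gamma(\mathcal X)+\mathrm{rad}(\mathcal X)\gamma(\mathcal A)]$.
- **Matrix deviation.** $E\sup_{x\in\mathcal X}\big|\|\mathbf Gx\|-\sqrt n\|x\|\big|\le c\gamma(\mathcal X)$.
- **VC bound.** For $\ell$ i.i.d. points in $\mathbb R^p$, the expected largest difference between the empirical and true probability of a half-space is at most $c\sqrt{p/\ell}$.

### A.1 Proof of Theorem 2.1

There are $\ell\ge(K/4S)^{S/2}$ subsets of $\{1,\dots,K\}$ of size $S$ whose pairwise intersections have fewer than $S/2$ elements (Foucart and Rauhut, 2013, Lemma 10.12). Since $K\ge8S$, we have $\log\ell\ge(S/6)\log(K/S)$.

On the $i$th subset choose entries $\pm1/\sqrt S$ so that the resulting vector $v_i$ has $\mathrm{Var}(f'v_i)\le1$. This is possible because the average of that variance over all signs is at most one. Each difference $v_i-v_j$, $i\ne j$, is $2S$-sparse and has norm at least one.

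Let $\varrho$ be the minimum of $\|Cv\|/\sqrt N$ over $2S$-sparse unit vectors. The points $Cv_i/\sqrt N$ are then $\varrho$-separated. For each fixed $g$, the Cauchy–Schwarz inequality gives
$$g'Cv_i/\sqrt N=\mathrm{Cov}(g'R/\sqrt N,\ f'v_i)\le\sqrt{g'Mg}.$$
Hence Sudakov's inequality yields $c\varrho\sqrt{\log\ell}\le E\sqrt{g'Mg}\le1$. ∎

### A.2 Two lemmas

**Lemma 1 (Sample covariances).** *Let $(Y,Z)$ be jointly Gaussian with $\Gamma=\mathrm{Var}(Y)$. Let $\Delta$ be the sample covariance of $Y$ with $Z$ from $T\ge2$ draws, minus its expectation. For a bounded set $\mathcal X$, put $\rho^2=\sup_{\mathcal X}\mathrm{Var}(Z'x)$ and $w(\mathcal X)=E\sup_{\mathcal X}|x'(Z-EZ)|$. Then*
$$E\sup_{x\in\mathcal X}\|\Delta x\|\le c\Big[\rho\sqrt{\frac{\operatorname{tr}\Gamma}{T}}+w(\mathcal X)\sqrt{\frac{\|\Gamma\|}{T}}+w(\mathcal X)\frac{\sqrt{\operatorname{tr}\Gamma}}{T}\Big].$$

*Proof.* The sample covariance has the law of $(T-1)^{-1}\sum_{t<T}Y_tZ_t'$ with centred i.i.d. pairs. By Jensen's inequality we may replace its expectation by an independent copy built from $(\tilde Y_t,\tilde Z_t)$. Now
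$$YZ'-\tilde Y\tilde Z'=\tfrac12(Y+\tilde Y)(Z-\tilde Z)'+\tfrac12(Y-\tilde Y)(Z+\tilde Z)',$$
and each term on the right has the law of $Y\tilde Z'$. The left side of the lemma is therefore at most $2(T-1)^{-1}E\sup_x\|\sum_tY_t\tilde Z_t'x\|$.

Given $\mathbf Y=[Y_1,\dots,Y_{T-1}]$, Chevet's inequality bounds the last expectation by $c[\rho\|\mathbf Y\|_F+w(\mathcal X)\|\mathbf Y\|]$. Finally $E\|\mathbf Y\|_F\le\sqrt{T\operatorname{tr}\Gamma}$, and Chevet's inequality also gives $E\|\mathbf Y\|\le c(\sqrt{T\|\Gamma\|}+\sqrt{\operatorname{tr}\Gamma})$. ∎

Take $Z=f$ under Assumption 3, and $\mathcal X\subset\mathcal V\cap\{\|x\|\le2\}$. Then $\rho\le2$ and $w(\mathcal X)\le8\sqrt S\,E\max_j|f_j-Ef_j|\le c\sqrt d$. So for $T\ge d$ and any fixed matrix $H$,
$$E\sup_{x\in\mathcal X}\frac{\|H(\hat C-C)x\|}{\sqrt N}\le\frac c{\sqrt T}\Big[\sqrt{\operatorname{tr}(HMH')}+w(\mathcal X)\|HMH'\|^{1/2}\Big].\tag{A.1}$$
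Applying this to $\mathcal X=\{b^0\}$, and using $E\|\hat\mu-\mu\|^2\le N/T$, gives
$$E\|\hat\mu-\hat Cb^0\|\le c\sqrt{N/T}.\tag{A.2}$$

We next build the economies used in both lower bounds. Put $\tau=12\phi$, and let $G$ be an $n\times K$ matrix with independent $N(0,\tau^2)$ entries. Call $G$ *regular* if
$$\tfrac12\tau\sqrt n\|v\|\le\|Gv\|\le2\tau\sqrt n\|v\|\qquad\text{for all }v\in\mathcal V.$$
The unit vectors of $\mathcal V$ have $\gamma\le c\sqrt d$. By the matrix deviation inequality, we can fix $n\ge d$ of order $d$ so that $G$ is regular with probability at least $0.99$. The constants of Assumption 4 are chosen so that $N\ge n+2$ and $\tau\sqrt n\le1/16$.

Choose $\theta\in\{\theta_1,\theta_2\}$, a sign $s$, an $S$-sparse unit vector $u$, and a vector $h$ with $\|h\|\le1/4$. We require $h=0$ or $\theta=\theta_2$. Put $\tau_0=\tau/\sqrt\theta$ and
$$D=\begin{pmatrix}\tau_0u'+h'\\ sh'\\ G(I-uu')\end{pmatrix},\qquad \Pi=\mathrm{diag}\Big(\frac\theta4,\frac{\theta_2}4,\frac1{2n},\dots,\frac1{2n}\Big).$$
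Given $b^0$ satisfying Assumption 2, define
$$X_t=(X_{t1},X_{t2},X_{tw})\sim N(Db^0,I_{n+2}),\qquad f_t=D'X_t+\xi_t,\qquad R_t=\sqrt N\,U\Pi^{1/2}X_t.\tag{A.3}$$
Here $\xi_t\sim N(0,I_K/2)$ is independent of $X_t$, and $U$ is a fixed $N\times(n+2)$ matrix with orthonormal columns.

**Lemma 2 (Least favourable economies).** *If $G$ is regular, then (A.3) belongs to $\mathcal P$.*

*Proof.* We have $C=\sqrt NU\Pi^{1/2}D$, so $\mu=Cb^0$. The nonzero eigenvalues of $M$ are the diagonal entries of $\Pi$, which gives Assumption 1.

Let $v\in\mathcal V$ be a unit vector and write $G_u=G(I-uu')$. Since $(x+y)^2+y^2\ge x^2/2$,
$$\frac{\|Cv\|^2}N\ge\frac{\tau^2(u'v)^2}8+\frac{\|G_uv\|^2}{2n}.$$
Regularity gives $\tau/2\le\|G_uv\|/\sqrt n+2\tau|u'v|$. By the Cauchy–Schwarz inequality, $\tau^2/4\le34\|Cv\|^2/N$, and so $\|Cv\|^2/N\ge\phi^2$.

Finally $\tau_0\le\tau\sqrt n\le1/16$ and $\|G_uv\|\le4\tau\sqrt n\le1/4$. Hence $\|Dv\|^2\le1/2$, and $\mathrm{Var}(f'v)=\|Dv\|^2+1/2\le1$. ∎

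### A.3 Proof of Theorem 2.2

**Part (a).** Write $\hat A=\hat C/\sqrt N$ and $e=(\hat\mu-\hat Cb^0)/\sqrt N$. For $\kappa$ large, (A.1), (A.2) and Markov's inequality give, with probability at least $1-\alpha$,
$$\|\hat Av\|\ge\tfrac12\phi\|v\|\ \text{ on }\mathcal V,\qquad\|e\|\le\kappa_1/\sqrt T,$$
where $\kappa_1=c/\alpha$.

Let $v=\hat b-b^0$, and let $J$ be the support of $b^0$. Write $\Omega_\omega=\lambda\|\cdot\|_1+\Omega_0$, where $\Omega_0$ is the OWL seminorm with weights $\omega_i-\lambda\in[0,\lambda]$. Then
$$\Omega_0(b^0)-\Omega_0(\hat b)\le\Omega_0(b^0)-\Omega_0(\hat b_J)\le\lambda\|v_J\|_1,$$
so $\Omega_\omega(b^0)-\Omega_\omega(\hat b)\le2\lambda\|v_J\|_1-\lambda\|v_{J^c}\|_1$. Compare the objective at $\hat b$ and $b^0$, and use $e'\hat Av\le\|e\|^2+\|\hat Av\|^2/4$. This gives
$$\tfrac14\|\hat Av\|^2+\lambda\|v\|_1\le\frac{\kappa_1^2}T+\frac{3\phi}{\sqrt T}\|v\|.$$

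If $v\notin\mathcal V$, the left side is at least $4\phi\|v\|/\sqrt T$. If $v\in\mathcal V$, it is at least $\phi^2\|v\|^2/16$. In both cases $\|v\|^2\le\kappa/(T\phi^2)$.

**Part (b).** Use (A.3) with $\theta=\theta_1$, $h=0$, and $b^0=u=\mathbf 1_J/\sqrt S$ for a set $J$ of size $S$. Keep $G$ random for now. Since $Du=(\tau_0,0,\dots,0)'$, the sample $X=(X_t)$ is independent of $G$.

*Step 1: a condition satisfied by every minimizer.* A minimizer $b$ also minimizes $\Omega$ on $b+\ker\hat C$. Hence some subgradient $p\in\partial\Omega(b)$ lies in the row space of $\hat C$. If $b\ne0$, then $p\ne0$.

For every signed permutation $P$, invariance gives $p'Pb\le p'b$. A sign change shows that $p_ib_i\ge0$ for all $i$. A signed transposition then shows that $(p_j-|p_i|)(b_j-|b_i|)\ge0$ whenever $b_j>0$. Thus
$$b_j>|b_i|\quad\Longrightarrow\quad p_j\ge|p_i|.\tag{A.4}$$

*Step 2: the row space.* Let $\hat\Sigma$ be the sample covariance of $X$, and $\Xi$ the sample covariance of $X$ with $\xi$. The matrices $\hat C$ and $\hat\Sigma D+\Xi$ have the same row space. Since $T\ge c_2d$, Lemma 1 gives $I/2\preceq\hat\Sigma\preceq2I$ with probability at least $0.99$ when $c_2$ is large. Condition on such an $X$.

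Put $Y=\hat\Sigma^{-1}\Xi$. Its columns are i.i.d. centred Gaussian vectors, independent of $G$, with covariance between $I/(4T)$ and $2I/T$. Every vector in the row space has the form
$$p=\tau_0z_1u+(I-uu')G'z_w+Y'z,\qquad z=(z_1,z_2,z_w)\in\mathbb R^{n+2}.$$
Let $\tilde p=G'z_w+Y'z$. Then $\tilde p_j=z'V_j$, where the $V_j$ are i.i.d. centred Gaussian vectors, and
$$\sigma(z)^2:=\mathrm{Var}(z'V_j)\ge\tau^2\|z_w\|^2+\|z\|^2/(4T).\tag{A.5}$$
Moreover $p-\tilde p$ is a multiple of $u$, and $u'p=\tau_0z_1+(Yu)'z$.

*Step 3: three uniform bounds.* Each of the following holds for all $z\ne0$ simultaneously, with probability at least $0.99$.

(i) *At least $S$ indices $i\notin J$ have $p_i\ge\frac12\sigma(z)\sqrt{\log K}$.* For large $K$, each such half-space has probability at least $K^{-1/7}$. Because $S\le K^{1/3}$, the VC bound controls all empirical frequencies to within $cK^{-1/3}\sqrt{\log K}$. The number of indices is therefore at least $(K-S)K^{-1/7}/2\ge S$.

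(ii) *$\|\tilde p_J\|\le c\sqrt d\,\sigma(z)$.* After whitening, this is the operator norm bound for an $(n+2)\times S$ standard Gaussian matrix.

(iii) *$|u'p|\le\sqrt d\,\sigma(z)/16$.* The first two coordinates of $Yu$ are at most $c/\sqrt T$ in absolute value, and the others have joint norm at most $c\sqrt{n/T}$. By (A.5),
$$|u'p|\le c\,\sigma(z)\Big(\tau_0\sqrt T+1+\sqrt{\frac n{T\tau^2}}\Big)\le c\,\sigma(z)\sqrt d\,\big(\sqrt{c_3}+d^{-1/2}+c_2^{-1/2}\big).$$
Choose $c_3$ small, and $c_2$ and $K_0$ large.

Since $p_J=(I-uu')\tilde p_J+(u'p)u$, bounds (ii) and (iii) give $\|p_J\|\le c_4\sqrt d\,\sigma(z)$.

*Step 4: contradiction.* Let $\delta=\min\{1/4,\ 1/(16c_4)\}$, and suppose a minimizer satisfies $\|b-u\|\le\delta$. Take $p\ne0$ from Step 1, so that $z\ne0$.

Let $J_+=\{j\in J:b_j>1/(2\sqrt S)\}$. Then $|J\setminus J_+|\le4\delta^2S\le S/4$. Likewise, fewer than $S$ indices outside $J$ have $|b_i|>1/(2\sqrt S)$. By (i) and (A.4), every $j\in J_+$ therefore has $p_j\ge\frac12\sigma(z)\sqrt{\log K}$. Hence
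$$u'p=\frac1{\sqrt S}\sum_{j\in J}p_j\ge\tfrac14\sqrt d\,\sigma(z)-2\delta\|p_J\|\ge\tfrac18\sqrt d\,\sigma(z),$$
which contradicts (iii).

The events used above, together with regularity of $G$, have joint probability at least $0.95$. None of them involves $L$ or $\Omega$. By Fubini's theorem some regular $G$ gives them conditional probability at least $0.9$, and Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 2.3

We may assume $\psi\le1$. Otherwise increase $T$ to the first value at which $\psi\le1$. At that value $\psi\ge1/4$, and the estimator may ignore the added data.

*Step 1: two priors.* Put $k=S-1$. Let $v$ have entries $1/\sqrt k$ on a uniformly random $k$-subset of $\{2,\dots,K\}$, and zeros elsewhere. Use (A.3) with $\theta=\theta_2$, $u=e_1$, $h=\beta v$ and
$$b^0=s(xv-ye_1),\qquad \nu=\frac{k\log K}{12n},\quad x^2=\frac\nu{T\tau^2},\quad\beta^2=\frac{k\log K}{14400\,T},\quad y=\frac{\beta x}{\tau_0}.$$
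Then $c\psi\le x^2+y^2\le\psi\le1$. Also $\beta\le1/4$, because $T\ge1/\phi^2\ge d$. The choice of $y$ gives
$$Db^0=(0,\ \beta x,\ sx(Gv)')'.$$

Reveal $G$ to the statistician, and let $P_s$ be the joint law of $G$ and the data, averaged over $v$. The observations are equivalent to four pieces:

- the pairs $(X_{t1},X_{t2})$, whose law depends on neither $s$ nor $v$;
- the deviations $X_{tw}-\bar X_w$, whose law also depends on neither;
- the matrix $G$ and the vector $\sqrt T\bar X_w=s\sqrt T\,x\,Gv+N(0,I_n)$;
- the residuals $F_t=f_t-\tau_0X_{t1}e_1-(I-e_1e_1')G'X_{tw}=\beta(X_{t1}+sX_{t2})v+\xi_t$.

Define $P_0$ by keeping the first two pieces and the law of $G$, making $\sqrt T\bar X_w\sim N(0,(1+\nu)I_n)$ independent of $G$, and setting $F_t=\xi_t$. This law does not depend on $s$.

*Step 2: both mixtures are close to $P_0$.* Condition on the pairs $(X_{t1},X_{t2})$. Let $\Lambda_v$ be the likelihood ratio against $P_0$ for fixed $s$ and $v$. For two draws $v,\tilde v$, put $o=v'\tilde v\in[0,1]$. We claim that
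$$E_0(\Lambda_v\Lambda_{\tilde v})=\Big(1-\frac{\nu o}{1+\nu}\Big)^{-n}\exp\Big(2\beta^2o\sum_t(X_{t1}+sX_{t2})^2\Big).\tag{A.6}$$

The exponential is the usual formula for Gaussian shifts with variance $1/2$. For the first factor, consider one row $G_i$ of $G$. The standardized variables $sG_iv/\tau$ and $\sqrt{T/(1+\nu)}\,\bar X_{w,i}$ have correlation $\varrho=\sqrt{\nu/(1+\nu)}$. By Mehler's formula, the likelihood ratio of this row is $\sum_m\varrho^m\mathrm{He}_m\otimes\mathrm{He}_m$, evaluated at these two variables, where $\mathrm{He}_m$ are the orthonormal Hermite polynomials. The inner product of the ratios for $v$ and $\tilde v$ is $\sum_m\varrho^{2m}o^m$. This proves (A.6).

The first factor of (A.6) is at most $(1+\nu o)^n\le e^{n\nu o}$. With probability at least $0.99$ we have $\sum_t(X_{t1}^2+X_{t2}^2)\le300T$. On that event (A.6) is at most
$$\exp\big((n\nu+1200\beta^2T)o\big)=K^{ko/6}.$$

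The overlap $ko$ is hypergeometric, so its moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4). Since $k^2\le K^{2/3}$,
$$E\,K^{ko/6}\le\Big(1+\frac{kK^{1/6}}{K-1}\Big)^k\le\exp(2K^{-1/6}).$$
For $K_0$ large, the conditional $\chi^2$ divergence of $P_s$ from $P_0$ is thus at most $10^{-4}$ on the event. It follows that $\mathrm{TV}(P_s,P_0)\le0.015$, and $\mathrm{TV}(P_+,P_-)\le0.03$.

*Step 3: conclusion.* Any risk price vector with $s=1$ and any with $s=-1$ are at squared distance at least $2(x^2+y^2)$. An estimate with squared error below $(x^2+y^2)/2$ therefore determines $s$. Averaged over $s$, $v$ and $G$, the estimator fails to achieve this error with probability at least $0.485$.

Irregular matrices have probability at most $0.01$. So some $s$, $v$ and regular $G$ give failure probability at least $0.4$. Lemma 2 completes the proof. ∎

### A.5 Proof of Theorem 2.4

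In this proof $\lesssim$ hides constants depending only on $\alpha$. Put $\eta=T^{-1/2}$ and $\varepsilon=\eta/\phi$.

We always have $\|\tilde b-b^0\|\le6$. We may therefore assume that $T\phi^2$, and hence $T/d$, exceeds a large constant depending on $\alpha$. We apply Markov's inequality five times, each with failure probability $\alpha/5$.

*Step 1: removing the leading component.* Let $\hat M$ be the block 1 estimate of $M$, and put $H_0=(M+\theta_2I)^{-1/2}$. The matrix $H_0MH_0$ has norm at most one and trace at most $1/\theta_2\le d$. Lemma 1, with $Y=Z=H_0R/\sqrt N$ and the unit ball, gives $\|H_0(\hat M-M)H_0\|\le1/2$. Thus
$$\pm(\hat M-M)\preceq(M+\theta_2I)/2 .$$
The second eigenvalue of $\hat M$ is then at most $2\theta_2$, and $M\preceq2\hat M+\theta_2I$. So $M_Q=QMQ$ satisfies
$$\|M_Q\|\le5\theta_2,\qquad\operatorname{tr}M_Q\le1.$$

Condition on block 1 from now on. Write $B=QC/\sqrt N$ and $a=C'q/\sqrt N$, and let $\hat B$ be the block 2 estimate of $B$. Assumption 3 reads
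$$\|Bv\|^2+(a'v)^2\ge\phi^2\|v\|^2\qquad(v\in\mathcal V).\tag{A.7}$$

*Step 2: a first localization.* By (A.2), $b^0\in\mathcal K$ for a suitable $\kappa_0$. Every difference $v$ of two points of $\mathcal K$ is $2S$-sparse, has norm at most $2$, and satisfies $\|\hat Bv\|\le2\kappa_0\eta$.

Put $H=(M_Q+I/d)^{-1/2}$. Then $\operatorname{tr}(HM_QH)\le d$, $\|HM_QH\|\le1$ and $\|H\|\le\sqrt d$. By (A.1), $\|H(\hat B-B)v\|\lesssim\eta\sqrt d$ uniformly over $2S$-sparse $v$ of norm at most $2$. Hence all the differences lie in
$$\mathcal X=\{v:\ v\text{ is $2S$-sparse},\ \|v\|\le2,\ \|HBv\|\le\kappa_1\eta\sqrt d\}$$
for some $\kappa_1\lesssim1$. This set is compact and symmetric, and it does not depend on block 2.

*Step 3: the set $\mathcal X$ is small.* We show that
$$w(\mathcal X)\lesssim1+\varepsilon\sqrt d.\tag{A.8}$$
Let $v_*$ maximize $|a'v|$ over $\mathcal X$. For $v\in\mathcal X$ put $r(v)=v-(a'v/a'v_*)v_*$, or $r(v)=v$ if $a'v_*=0$. The coefficient of $v_*$ lies in $[-1,1]$. So the symmetric set $\mathcal R=r(\mathcal X)$ satisfies $w(\mathcal X)\le w(\mathcal R)+2$.

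Each $r\in\mathcal R$ is $4S$-sparse, with $a'r=0$ and $\|HBr\|\lesssim\eta\sqrt d$. For $r,\tilde r\in\mathcal R$, Assumption 3 and (A.7) give
$$\mathrm{Var}\big(f'(r-\tilde r)\big)\le\|r-\tilde r\|^2\le\|B(r-\tilde r)\|^2/\phi^2 .$$
By the Sudakov–Fernique inequality, $w(\mathcal R)\le\phi^{-1}E\sup_{\mathcal R}g'Br$.

Let $P$ project on the eigenvectors of $M_Q$ whose eigenvalues exceed $1/d$. Its rank is at most $d$, so $E\|H^{-1}Pg\|^2=\operatorname{tr}[P(M_Q+I/d)]\le2$. Therefore
$$E\sup_{\mathcal R}g'PBr\le E\|H^{-1}Pg\|\,\sup_{\mathcal R}\|HBr\|\lesssim\eta\sqrt d.$$

For the remaining part, $\|(I-P)Br\|\le\sqrt{2/d}\,\|HBr\|\lesssim\eta$. These vectors lie in a union of at most $K^{4S}$ subspaces of dimension at most $4S$. By Gaussian concentration, the longest projection of $g$ on these subspaces has expected length at most $\sqrt{4S}+\sqrt{8S\log K}$. Hence $E\sup_{\mathcal R}g'(I-P)Br\lesssim\eta\sqrt d$. This proves (A.8).

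*Step 4: a second localization.* Apply (A.1) on $\mathcal X$ with $Q$ in place of $H$. Steps 1 and 3 give
$$\sup_{\mathcal X}\|(\hat B-B)v\|\lesssim\eta\big(1+\varepsilon\sqrt{\theta_2d}\big).$$
So every difference $v$ of two points of $\mathcal K$ satisfies $\|Bv\|\le\bar\eta$, for a deterministic $\bar\eta\ge\eta$ with
$$\bar\eta/\phi\lesssim\varepsilon+\varepsilon^2\sqrt{\theta_2d}\lesssim\sqrt\psi .$$

*Step 5: the line search.* Put $u=b_{(2)}-b_{(1)}$ and $v=b^0-b_{(1)}$. Then $\|Bu\|\le\bar\eta$ and $\|Bv\|\le\bar\eta$. Also $\|v\|\le\|u\|$, because $\|u\|$ is the diameter of $\mathcal K$. The error is $\tilde b-b^0=\tilde\zeta u-v$ with $|\tilde\zeta|\le2$.

If $\|u\|\le8\bar\eta/\phi$, the error is at most $24\bar\eta/\phi$, and we are done.

Otherwise (A.7) shows that $a'u\ne0$. Let $\zeta_*=a'v/a'u$. Applying (A.7) to $v-\zeta_*u$ gives
$$(|\zeta_*|-1)\|u\|\le\|v-\zeta_*u\|\le(1+|\zeta_*|)\bar\eta/\phi\le(1+|\zeta_*|)\|u\|/8 .$$
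Thus $|\zeta_*|\le9/7$, and $\zeta_*$ is admissible.

Condition also on block 2, and apply (A.1) to block 3 with $H=q'$ and the set $\{b_{(1)},u\}$. Together with the bound on $\hat\mu-\mu$, this gives
$$\sup_{|\zeta|\le2}\Big|\frac{q'\big(\hat\mu-\hat C(b_{(1)}+\zeta u)\big)}{\sqrt N}-a'(v-\zeta u)\Big|\lesssim\eta .$$
The population term vanishes at $\zeta_*$, so $|a'(\tilde b-b^0)|\lesssim\eta$. In addition $\|B(\tilde b-b^0)\|\le3\bar\eta$, and $\tilde b-b^0$ is $3S$-sparse. A last use of (A.7) gives
$$\|\tilde b-b^0\|\lesssim\bar\eta/\phi\lesssim\sqrt\psi .\qquad∎$$
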